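# Diagonal Matrix Scaling is ∃ℝ-Complete, and NP-Hard with One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a symmetric matrix $A$ scalable if $XAX$ has unit row sums for some positive diagonal matrix $X$. Khachiyan proved that recognizing scalable matrices is NP-hard. We show that this problem is complete for the existential theory of the reals, even for matrices with entries $0,\pm1$ and at most three nonzeros per row. We also show that exact scalability remains NP-hard for symmetric matrices with bounded integer entries and a single negative eigenvalue.

## 1. INTRODUCTION

A *scaling* of a real symmetric $n\times n$ matrix $A$ is a solution of

$$Ax=x^{-1},\qquad x=(x_1,\dots,x_n)>0, \tag{S}$$

where the reciprocal is taken componentwise. If a scaling exists, $A$ is *scalable*. With $X=\operatorname{diag}\{x\}$ and $e=(1,\dots,1)^T$, system (S) reads $XAXe=e$. Its solutions are also the stationary points of $\frac12x^TAx-\sum\ln x_i$.

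Two classical cases can be decided in polynomial time. For *nonnegative* matrices, scalability is a matching condition on the zero pattern [15]. For *positive semidefinite* matrices, it is a linear programming problem [8]. The subject is surveyed in [6], and fast algorithms for nonnegative matrices and symmetric M-matrices are given in [4] and [9].

For general symmetric matrices, Khachiyan [7] proved that (S) is NP-hard when the entries are integers of absolute value at most $n$. We know of no stronger lower bound in the literature. His theorem leaves open whether (S) belongs to NP. It also does not cover matrices of nearly semidefinite inertia, since his construction adds a negative eigenvalue for every clause of a Boolean formula.

Our first result determines the complexity of (S). Recall that $\exists\mathbb R$ is the class of problems that reduce, by polynomial-time many-one reductions, to deciding whether given integer polynomials have a common real zero. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$; see [14].

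**THEOREM 1.** *Testing scalability is $\exists\mathbb R$-complete for each of the following classes of symmetric matrices:*

(a) *matrices with entries $0,\pm1$ and at most three nonzero entries in each row;*

(b) *matrices with entries in $\{-1,0,1,2\}$ that become nonnegative when one row and the corresponding column are deleted.*

Hence (S) is not in NP unless $\mathrm{NP}=\exists\mathbb R$. If three is replaced by two in (a), the problem is solvable in polynomial time. Section 2 also shows that the positive solutions of any integer polynomial system can be realized as the scalings of a matrix (Corollary 1), and extends (a) to independent row and column scaling (Theorem 3).

Our second result shows that hardness begins with the first negative eigenvalue.

**THEOREM 2.** *Testing scalability is NP-hard for symmetric matrices that have exactly one negative eigenvalue and integer entries of absolute value at most $10^5$. This holds even if the matrix becomes positive semidefinite when one row and the corresponding column are deleted.*

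Pardalos and Vavasis [11] proved that quadratic programming with one negative eigenvalue is NP-hard. Their result concerns the value of a global minimum. For Theorem 2 we must exclude every stationary point when the answer is negative, and our construction is different.

## 2. PROOF OF THEOREM 1

The equations $x_i(Ax)_i=1$ are polynomial, and $x_i>0$ can be expressed by $x_iy_i^2=1$. So (S) belongs to $\exists\mathbb R$. To prove hardness, we first allow arbitrary integer row sums. For $r\in\mathbb Z^n$ put

$$S(A,r)=\{x>0:\ x_i(Ax)_i=r_i,\ i=1,\dots,n\}.$$

Regard a symmetric integer matrix $A$ as a signed multigraph, with $|a_{ij}|$ edges of sign $\operatorname{sgn}a_{ij}$ between $i$ and $j$. These are loops if $i=j$. The *load* of an edge $ij$ of sign $\sigma$ is $\sigma x_ix_j$. The $i$th equation says that the loads at $i$ add up to $r_i$, each loop being counted once.

Say that a set $V'$ *lifts* a set $V$ if projection onto the leading coordinates maps $V'$ bijectively onto $V$, and the inverse is given by rational functions over $\mathbb Q$ whose denominators do not vanish on $V$. This relation is transitive.

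**PROPOSITION 1.** *Given a symmetric integer matrix $A$ and $r\in\mathbb Z^n$, one can construct a matrix $C$ of class* (a) *such that $S(C,e)$ lifts $S(A,r)$. The time is polynomial in $n+\sum|a_{ij}|+\sum|r_i|$. If the graph of $A$ is bipartite, so is that of $C$.*

*Proof.* When all row sums are 1, the edge at a leaf has load 1, a fact used in [7]. We extend it to all nonzero integers $k$ by defining rooted trees $T_k$. The tree $T_k$ is *hung* from a vertex by joining that vertex to its root with an edge of sign $\operatorname{sgn}k$.

Let $T_1$ be a single vertex. For $k\ge1$, obtain $T_{-k}$ by hanging $T_k$ and $T_1$ from a new root, and obtain $T_{k+1}$ by hanging $T_{-k}$ from a new root. By induction, the equations at the vertices of $T_k$ force load $k$ on the edge by which it hangs. Every forced load has the sign of its edge. Thus, for any positive value at the supporting vertex, these equations have exactly one positive solution, found by successive divisions. The tree $T_k$ has $O(|k|)$ vertices, all of degree at most three after hanging.

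Now take a vertex $i$ of $A$, and list its edges and loops as $E_1,\dots,E_d$, the positive ones first. Replace $i$ by vertices $v_0,\dots,v_{d+1}$, and attach $E_k$ to $v_k$; a loop remains a loop. For $0\le k\le d$, add a vertex $w_k$, join it to $v_k$ by a negative edge and to $v_{k+1}$ by a positive edge, and hang $T_1$ from it. Finally, hang $T_K$ from $v_0$ and $T_{-K'}$ from $v_{d+1}$, where

$$K=d+3+|r_i|,\qquad K'=1+|r_i|+r_i.$$

Doing this for all $i$ gives a matrix $C$ of class (a). It preserves bipartiteness, since all the $v_k$ can receive the color of $i$.

The equation at $w_k$ is equivalent to $x_{v_k}=x_{v_{k+1}}$. Call this common value $x_i$, let $\lambda_k$ be the load of $E_k$, and put $\tau_k=x_ix_{w_k}$. The equations at $v_0,\dots,v_d$ are equivalent to

$$\tau_k=K-1+\sum_{j=1}^k(\lambda_j-1),\qquad k=0,\dots,d. \tag{2.1}$$

The equation at $v_{d+1}$ is $\tau_d=K'+1$, which by (2.1) means $\sum_j\lambda_j=r_i$. So every scaling of $C$ yields a point of $S(A,r)$.

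Conversely, take a point of $S(A,r)$ and define $\tau_k$ by (2.1). If $E_1,\dots,E_k$ are all positive, then $\tau_k\ge K-1-d>0$. Otherwise $E_{k+1},\dots,E_d$ are all negative, and $\tau_k\ge\tau_d=K'+1>0$. Thus $x_{w_k}=\tau_k/x_i$ is positive, and the point extends uniquely and rationally to a scaling of $C$. It remains to number the vertices $v_0$ first. ∎

Next we simplify polynomial systems. Call a system *elementary* if it consists of linear equations of the forms $u=1$, $u=v$, $u+v=v'$, and of inversions $st=1$ on disjoint pairs of distinct unknowns. We use the familiar replacement of products by inversions; see [1, 2].

Consider integer polynomial equations in positive unknowns. Write each of them so that both sides have nonnegative coefficients and positive constant terms. Both sides can then be evaluated from 1 and the unknowns by polynomially many additions and multiplications. Eliminate the multiplications by means of

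$$2uv=(u+v)^2-(u^2+v^2),\qquad u^2=\left(\frac1u-\frac1{u+1}\right)^{-1}-u.$$

All intermediate results are positive. Introduce an unknown for each of them, write subtractions and halvings as additions, and perform each inversion on fresh copies of its two unknowns. In polynomial time, this produces an elementary system whose set of positive solutions lifts that of the original system.

We now encode an elementary system by the stationary points of a product of powers of linear forms. Let $u$ be its vector of unknowns, and add two variables $w,h$. Replacing the constant 1 by $h$, write the linear equations as $z_j(u,h)=0$, $j=1,\dots,m$. For $y=(u,w,h)$ define

$$\Phi(y)=\frac{w(w+2h)^9}{h^2(w+h)^8}\ \prod_{j=1}^m\frac{(w+z_j)(w-z_j)}{w^2}\ \prod_{(s,t)}\frac{h(h+s)(h+2t)(3h+s+2t)}{(2h+s)^2(h+t)^2}, \tag{2.2}$$

where the last product has one factor for each inversion $st=1$. Up to a constant and a linear change of variables, that factor is a known function with a conic of stationary points [3, Example 2.6]. The other factors let us impose linear equations without disturbing these conics. Put

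$$\Omega=\{y>0:\ |z_j|<w,\ j=1,\dots,m\}.$$

This is the part of the positive orthant where all the linear forms in (2.2) are positive.

**PROPOSITION 2.** *The stationary points of $\ln\Phi$ in $\Omega$ are exactly the positive multiples of the vectors $(u,1,1)$, where $u$ is a positive solution of the elementary system.*

*Proof.* Direct differentiation gives

$$\frac{\partial\ln\Phi}{\partial w}=\frac{2(w-h)^2}{w(w+h)(w+2h)}+\sum_{j=1}^m\frac{2z_j^2}{w(w^2-z_j^2)}.$$

Every term is nonnegative on $\Omega$. Therefore a stationary point satisfies

$$w=h,\qquad z_1=\dots=z_m=0. \tag{2.3}$$

Assume (2.3). Each factor $1-(z_j/w)^2$ then has zero gradient. So does the first factor of (2.2), because it is homogeneous of degree zero in $(w,h)$ and its derivative in $w$ vanishes.

For an inversion, put $Q_1=(h+s)(h+2t)$ and $Q_2=h(3h+s+2t)$. Then

$$Q_1+Q_2=2(2h+s)(h+t),\qquad Q_1-Q_2=2(st-h^2).$$

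Hence the corresponding factor of (2.2) equals $1-\rho^2$, where

$$\rho=\frac{st-h^2}{(2h+s)(h+t)},\qquad \frac{\partial\rho}{\partial t}=\frac{h(h+s)}{(2h+s)(h+t)^2}>0.$$

The unknown $t$ occurs in no other inversion. Thus, under (2.3), the condition $\partial\ln\Phi/\partial t=0$ forces $\rho=0$, that is, $st=h^2$. Conversely, if (2.3) holds and $st=h^2$ for all inversions, then every factor of (2.2) has zero gradient. ∎

Write (2.2) as $\prod_i(\ell_i^Ty)^{r_i}$. The exponents $r_i$ are nonzero integers with sum zero, and they and the components of the $\ell_i$ are bounded by an absolute constant. Let $B$ have rows $(\operatorname{sgn}r_i)\ell_i^T$, and put

$$A_0=\begin{pmatrix}0&B^T\\B&0\end{pmatrix},\qquad r^0=\begin{pmatrix}0\\r\end{pmatrix}. \tag{2.4}$$

For a positive vector $(y,x)$, the equations $x_i(By)_i=r_i$ say that $y\in\Omega$ and $x_i=|r_i|/\ell_i^Ty$. When they hold, $B^Tx=\nabla\ln\Phi(y)$. Consequently $S(A_0,r^0)$ lifts the set of stationary points in Proposition 2.

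To remove the free multiple, obtain $A_1$ and $r^1$ by adding 1 to the diagonal entry and to the row sum belonging to $h$. The equation at $h$ becomes

$$h\,\frac{\partial\ln\Phi}{\partial h}+h^2=1.$$

The other partial derivatives of $\ln\Phi$ must still vanish. Since $\Phi$ is homogeneous of degree zero, Euler's identity makes the derivative in $h$ vanish too. The modification therefore adds exactly the condition $h=1$. Applying Proposition 1 to $(A_1,r^1)$, we obtain the following.

**COROLLARY 1.** *Given a finite system of polynomial equations with integer coefficients, one can construct in polynomial time a matrix of class* (a) *whose set of scalings lifts the set of positive solutions of the system.*

In particular, the two sets are homeomorphic.

Any polynomial system in real unknowns can be made quadratic by naming intermediate products. Each unknown can then be replaced by a difference of two positive unknowns. So the existence of a positive solution is $\exists\mathbb R$-hard, and Corollary 1 proves part (a).

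For part (b) we use a variant of the device by which linear inequalities are appended in [7]. The scaling equations for the matrix of a quadratic form $q$ are $\frac12\partial q/\partial v=1/v$, one for each variable $v$. Given $A$ of class (a), take four new variables and let

$$q=x^TAx+(e^Tx+s-t)^2+2ss'+2tt'.$$

The matrix of $q$ has entries in $\{-1,0,1,2\}$, and its negative entries lie in the row and column of $t$. The equations for $s'$ and $t'$ give $ss'=tt'=1$. Those for $s$ and $t$ then both reduce to $t=e^Tx+s$, and the rest reduce to $Ax=x^{-1}$. Thus this matrix is scalable if and only if $A$ is. Theorem 1 is proved. ∎

To see that three nonzeros are needed in (a), suppose that a scalable symmetric $0,\pm1$ matrix has at most two nonzeros per row and has a negative entry. Write its load as $1-\lambda$, with $\lambda>1$. A row containing either of the loads $\lambda$, $1-\lambda$ must contain the other, so all $k$ rows of that connected component contain both. Multiplying the loads of each sign over these rows gives $\lambda^k=\prod x_i^2=(\lambda-1)^k$, which is impossible. The problem with two nonzeros per row therefore reduces to the nonnegative case.

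The construction also settles independent row and column scaling, which was shown to be NP-hard in [7, Theorem 2]. Here we ask for positive diagonal matrices $X_1,X_2$ such that

$$X_1DX_2e=e,\qquad X_2D^TX_1e=e. \tag{2.5}$$

**THEOREM 3.** *The solvability of* (2.5) *is $\exists\mathbb R$-complete for square matrices $D$ with entries $0,\pm1$ and at most three nonzeros in each row and column.*

*Proof.* Membership follows as for (S). For hardness, apply Proposition 1 to the pair (2.4), whose graph is bipartite. After renumbering, the resulting matrix is $\left(\begin{smallmatrix}0&D\\D^T&0\end{smallmatrix}\right)$, and its scalings are the solutions of (2.5). They exist if and only if the elementary system has a positive solution. If $D$ is not square, summing the entries of $X_1DX_2$ shows that there is no solution, and we output the $1\times1$ zero matrix instead. ∎

## 3. PROOF OF THEOREM 2

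We use the negative eigenvalue to create a free parameter $\xi\in(0,1)$. The positive definite part of the matrix will approximately evaluate a polynomial in $\xi$ that encodes a Boolean formula. Throughout, $\eta=1/240$, and $|\cdot|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix.

A *network* with $N$ gates has variables $x=(a_1,b_1,\dots,a_N,b_N)$. The *input* $g_j$ of gate $j$ is a linear form in $\xi$ and the variables of the gates $i<j$. We require that

$$(g_1,\dots,g_N)^T=\eta M\binom{\xi}{x},$$

where $M$ is an integer matrix whose absolute row and column sums are at most 12. The network also has an output form $c^Tx$, where $c/\eta$ is an integer vector with absolute sum at most 12. Thus $|\eta M|\le1/20$ and $|c|\le1/20$.

For every real $\xi$, the equations

$$a_j-b_j=g_j,\qquad a_jb_j=1,\qquad j=1,\dots,N,$$

have a unique positive solution $x(\xi)$. It is smooth in $\xi$ and satisfies

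$$a_j+b_j=\sqrt{4+g_j^2}. \tag{3.1}$$

The *output* of the network is $z(\xi)=c^Tx(\xi)$. For $0\le\xi\le1$, induction on $j$ gives $|g_j|\le1/10$ and $\frac12\le a_j,b_j\le2$. Hence also $|z(\xi)|\le1/10$.

**PROPOSITION 3.** *From a network one can construct in polynomial time a matrix $C$, satisfying all the restrictions of Theorem 2, such that:*

(i) *if $z$ has a zero in $(0,1)$, then $C$ is scalable;*

(ii) *if $z'>z/20>0$ throughout $(0,1)$, then $C$ is not scalable.*

*Proof.* Define a quadratic form $Q$, and its coefficients $\gamma,\beta,P$, by

$$Q(\xi,x)=\sum_j\left[(a_j-b_j-g_j)^2+2a_jb_j\right]=\gamma\xi^2+2\xi\beta^Tx+x^TPx.$$

Since $Q-|x|^2=\sum_j[g_j^2-2g_j(a_j-b_j)]$ and $1/400+2\sqrt2/20<3/20$, we have

$$\left|Q-|x|^2\right|\le\tfrac3{20}\left(\xi^2+|x|^2\right). \tag{3.2}$$

In particular $|\beta|\le3/20$, and all eigenvalues of $P$ exceed $1/2$.

Because $v-\ln v\ge1$ for $v>0$, the function $\frac12Q-\sum\ln(a_jb_j)$ is at least $N$ for all real $\xi$ and all $x>0$. It equals $N$ at every point $(\xi,x(\xi))$. Its gradient therefore vanishes there:

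$$\gamma\xi+\beta^Tx(\xi)=0,\qquad \xi\beta+Px(\xi)=x(\xi)^{-1}. \tag{3.3}$$

Take three new variables $p,s,t$, and let $C_0$ be the matrix of

$$q(\xi,y,p,s,t)=Q(\xi,y)+(c^Ty)^2+(p-\xi-t)^2+2p\xi+2st.$$

For $t=0$ this form equals $Q+(c^Ty)^2+p^2+\xi^2$, which is nonnegative by (3.2). So deleting the row and column of $t$ leaves a positive semidefinite matrix. The principal minor on $s,t$ is $-1$, and hence $C_0$ has exactly one negative eigenvalue. By (3.2), the entries of $C_0$ are less than $6/5$ in absolute value. Thus $C=240^2C_0$ is an integer matrix with entries bounded by $10^5$. It is scalable if and only if $C_0$ is.

The scaling equations of $C_0$ for $s$, $t$, and $p$ reduce in turn to

$$st=1,\qquad t=p-\xi,\qquad p\xi=1.$$

They have a positive solution exactly when $0<\xi<1$. The equations for $\xi$ and $y$ then become

$$\gamma\xi+\beta^Ty=0,\qquad \xi\beta+Py+(c^Ty)c=y^{-1}. \tag{3.4}$$

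If $z(\xi)=0$, then $y=x(\xi)$ solves (3.4) by (3.3). This proves (i).

For (ii), suppose that (3.4) holds with $0<\xi<1$, $y>0$, and $z=z(\xi)>0$. Put $x=x(\xi)$, $\lambda=c^Ty$, and

$$D=\operatorname{diag}\{1/(x_iy_i)\},\quad D_0=\operatorname{diag}\{1/x_i^2\},\quad H=(P+D)^{-1},\quad H_0=(P+D_0)^{-1}.$$

Both $H$ and $H_0$ are positive definite and have norm at most 2. Subtracting (3.3) from (3.4) gives

$$\beta^T(y-x)=0,\qquad y-x=-\lambda Hc.$$

The second equation implies $z=\lambda(1+c^THc)$, so $0<\lambda\le z$. The first then yields $c^TH\beta=0$.

Moreover $|y-x|\le z/10\le1/100$. Hence $y_i\ge1/4$, and

$$|D-D_0|=\max_i\frac{|x_i-y_i|}{x_i^2y_i}\le\frac{16z}{10}.$$

Differentiating the second identity of (3.3), we find

$$z'(\xi)=-c^TH_0\beta=c^T(H-H_0)\beta=c^TH(D_0-D)H_0\beta.$$

It follows that

$$|z'(\xi)|\le\frac1{20}\cdot2\cdot\frac{16z}{10}\cdot2\cdot\frac3{20}<\frac z{20},$$

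contrary to the hypothesis of (ii). ∎

Next we show that networks can evaluate polynomials, up to a positive factor and a small error. At a very small scale, the Taylor expansion of (3.1) provides a squaring operation. This way of obtaining arithmetic from a curved function is used by Miltzow and Schmiermann [10]. We also need to control derivatives, so we work with the submultiplicative norm

$$\|f\|=\max_{[0,1]}|f|+\max_{[0,1]}|f'|.$$

A *program* is a sequence of polynomials $f_1=\xi,\ f_2=1,\ f_3,\dots,f_d$, in which each $f_k$ with $k\ge3$ is specified as $f_i+f_j$, $f_i-f_j$, or $f_if_j$ for some $i,j<k$.

**PROPOSITION 4.** *Given a program and an integer $K\ge\max_k\|f_k\|$, one can construct, in time polynomial in $d$ and $\log K$, a network whose output satisfies $\|z/\delta-f_d\|\le1/100$ for some constant $\delta>0$.*

*Proof.* Run the program on registers $R_1,\dots,R_d,U_1,\dots,U_d$. At time 2, register $R_1$ contains $\xi$ and all others contain 1. At time $k=3,\dots,d$, perform simultaneously the updates

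$$U_i\leftarrow U_iU_i\quad(\text{all }i),\qquad R_i\leftarrow R_iU_i\quad(i\ne k),$$

together with $R_k\leftarrow(R_i\pm R_j)U_k$ or $R_k\leftarrow R_iR_j$, as the program prescribes. Each register always contains one of the $f_i$, and $R_d$ finally contains $f_d$. Every update is a product $FG$, where $G$ is a register and $F$ is a register or a sum or difference of two. In one step, each register occurs at most three times on the right-hand sides.

Let $L$ be the least integer with $2^L\ge100(6K)^{d+2}$, and put

$$\delta_2=\eta^L,\qquad\delta_k=(\eta\delta_{k-1})^2.$$

The numbers $\delta_k$ are used only in the analysis. We represent each register at time $k$ by a linear form in $x$ whose value at $x(\xi)$ approximates $\delta_k$ times its content.

At time 2, give each register its own chain of $L$ gates. The first gate has input $\eta\xi$ in the case of $R_1$. For any other register it has input $\eta a$, where $a$ belongs to a separate gate with input 0, so that $a=1$. Each later gate of the chain has input $\eta(a-b)$, with $a,b$ taken from its predecessor. The form $a-b$ of the last gate represents the register without error.

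For an update $FG$, let $\hat F,\hat G$ be the forms representing $F,G$ at the preceding time. Add two gates, with variables $(a,b)$ and $(\bar a,\bar b)$, and with inputs $\eta(\hat F+\hat G)$ and $\eta(\hat F-\hat G)$. Represent the result by $a+b-\bar a-\bar b$. The output form is $\eta$ times the form representing $R_d$ at time $d$.

Each register is represented by at most four variables with coefficients $\pm1$, and different registers and times use different variables. Hence the absolute row sums of $M$ are at most 12, and its absolute column sums are at most 6. We have obtained a network with $O(dL+d^2)$ gates.

Divide the value of each representing form at time $k$ by $\delta_k$, and let $\varepsilon_k$ be the largest distance in $\|\cdot\|$ from the true content of the register. Then $\varepsilon_2=0$. Suppose that $\varepsilon_{k-1}\le1$, and let $\tilde F,\tilde G$ be the values of $\hat F,\hat G$ divided by $\delta_{k-1}$. We have

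$$\|\tilde F\|\le4K,\qquad\|\tilde G\|\le2K,\qquad\|\tilde F\tilde G-FG\|\le6K\varepsilon_{k-1}.$$

Put $\mu=\eta\delta_{k-1}\le2^{-L}$. The two gate inputs are $\mu(\tilde F\pm\tilde G)$, of norm at most $6K\mu\le1$. The binomial series gives

$$\left\|\sqrt{4+g^2}-2-\tfrac14g^2\right\|\le2\sum_{j\ge2}\left(\tfrac14\|g\|^2\right)^j\le\tfrac12\|g\|^4\qquad\text{for }\|g\|\le1.$$

By (3.1), the value of $a+b-\bar a-\bar b$ is therefore within $(6K\mu)^4$ of $\mu^2\tilde F\tilde G$. Dividing by $\mu^2=\delta_k$, we get

$$\varepsilon_k\le6K\varepsilon_{k-1}+(6K)^42^{-L}.$$

Induction now yields

$$\varepsilon_k\le(6K)^42^{-L}\sum_{j=0}^{k-3}(6K)^j\le(6K)^{k+2}2^{-L}\le\frac1{100}$$

for $3\le k\le d$. Take $\delta=\eta\delta_d$. ∎

It remains to choose the polynomial. Building on Plaisted [13], Perrucci and Sabia [12] used Chebyshev polynomials to prove that detecting a real zero of a polynomial given by a program is NP-hard. We need a version in which negative instances give a positive increasing function. We start from the NP-complete satisfiability problem for conjunctions of $m\ge1$ clauses in $n$ variables, each clause containing three distinct variables [5].

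**PROPOSITION 5.** *Given such a formula, one can construct in polynomial time a program for a polynomial $f=f_d$, and an integer $K\ge\max_k\|f_k\|$, such that:*

(i) *if the formula is satisfiable, then $f\le-1$ at some point of $[0,1]$ and $f\ge1$ at another;*

(ii) *otherwise, $f\ge1$ and $f'\ge f/4$ throughout $[0,1]$.*

*Proof.* Identify true and false with $+1$ and $-1$. Assign the factor $1-u_i$ to the $i$th variable and $1+u_i$ to its negation. Let $V(u)$ be the sum, over the clauses, of the products of their three factors. At a vertex of $[-1,1]^n$, the value of $V$ is eight times the number of violated clauses. On the whole cube,

$$0\le V\le8m,\qquad\sum_i|\partial V/\partial u_i|\le12m. \tag{3.5}$$

Let $B$ be the least power of two with $B\ge40m$, and let $R$ be the least positive integer satisfying

$$48RB^{2n}\left(1-\frac1{2m}\right)^{R-1}\le1. \tag{3.6}$$

Then $R=O(mn\log B)$. Define the shifted Chebyshev polynomials $u_1(\xi),\dots,u_n(\xi)$ by $u_i=\cos(B^i\theta)$, where $2\xi-1=\cos\theta$. Put

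$$W(\xi)=8m-V(u(\xi)),\qquad\omega=8m-4,\qquad f=(1+\xi)(\omega^R-W^R).$$

All the $u_i$ are obtained from $2\xi-1$ in $n\log_2B$ iterations of $u\mapsto2u^2-1$. So the definition of $f$ gives a program of polynomial length. Its members have degree at most $\Delta=3RB^n+1$ and are bounded on $[0,1]$ by $2(8m)^R$. Markov's inequality states that $\max|g'|\le2(\deg g)^2\max|g|$ on $[0,1]$ for every real polynomial $g$. We may therefore take $K=2(8m)^R(1+2\Delta^2)$, which has polynomially many digits.

For $\sigma\in\{0,1\}^n$, choose $\theta=\pi\sum_j\sigma_jB^{-j}$. Since $B$ is even, $B^i\theta$ is within $\pi/(B-1)$ of $\pi\sigma_i$ modulo $2\pi$. Thus $|u_i-(-1)^{\sigma_i}|\le\pi/(B-1)$. By (3.5), $V(u(\xi))$ differs from the value of $V$ at this vertex by at most $12m\pi/(B-1)<1$.

A satisfying assignment consequently gives a point with $W>\omega+3$. An assignment violating the first clause gives a point with $0\le W<\omega-3$. This proves (i).

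If the formula is unsatisfiable, then $V\ge8$ at all vertices, and hence on the whole cube because $V$ is multilinear. Let $\rho=W/\omega$. By (3.5), Markov's inequality for the $u_i$, and $\omega\ge4m$, we have on $[0,1]$

$$0\le\rho\le1-\frac1{2m},\qquad|\rho'|\le6B^{2n}.$$

Now (3.6) gives $\rho^R\le1/2$ and $|(\rho^R)'|\le1/8$. Therefore $f=\omega^R(1+\xi)(1-\rho^R)\ge1$, and

$$\frac{f'}f=\frac1{1+\xi}-\frac{(\rho^R)'}{1-\rho^R}\ge\frac12-\frac14=\frac14.\qquad∎$$

To finish the proof of Theorem 2, apply Propositions 5, 4, and 3 in turn. This transforms a formula into a matrix $C$ in polynomial time. If the formula is satisfiable, then $z$ takes both signs on $[0,1]$. It thus has a zero in $(0,1)$, and $C$ is scalable. If the formula is unsatisfiable, then on $[0,1]$

$$\frac{z'}\delta\ge\frac f4-\frac1{100}>\frac1{20}\left(f+\frac1{100}\right)\ge\frac z{20\delta}>0,$$

and $C$ is not scalable. ∎

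We close by noting two limits of Theorem 2. The factor $\delta$ is doubly exponentially small, so the reduction concerns exact scalability and gives no hardness for approximate scaling. Also, we have proved only NP-hardness for one negative eigenvalue. Whether that case is $\exists\mathbb R$-complete remains open.
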